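# Information, Divergence and Entropy for Restricted Classes of Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reid and Williamson organised divergences, risks and informations around weighted integrals of Bayes risks, and asked what these integrals represent when the classifiers are restricted. We determine how much of their link with Bregman divergences survives. For every class of dimension $n$, the integral with the Kullback–Leibler weight is within a factor $O(n^2)$ of the Bregman divergence of an explicit entropy. This order is optimal: we construct classes of affine tests that require a factor $\Omega(n^2)$, although a factor $n$ suffices at each single point. For the class of all tests in a linear space, the integral is exactly a Bregman divergence if and only if the set of mean vectors is the state space of a Euclidean Jordan algebra. For such classes, the variational identity that Reid and Williamson asked about holds only for partitions.

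## 1 Introduction

Classifiers are nearly always chosen from a restricted class. The restriction changes every Bayes risk, and with it every divergence and information assembled from those risks. This paper measures how far the relationships between these objects are disturbed.

### 1.1 Motivation

The framework of Reid and Williamson (2009) rests on the representation
$$\mathbb I_f(P,Q)=\int_0^1\Delta\underline{\mathbb L}(\pi,P,Q)\,\gamma_f(\pi)\,d\pi,\qquad \gamma_f(\pi)=\pi^{-3}f''\!\left(\tfrac{1-\pi}{\pi}\right),$$
where $\Delta\underline{\mathbb L}$ is the reduction in 0-1 Bayes risk achieved by an observation. Their last open problem concerns this integral with the risks minimised over a restricted class.

The Kullback–Leibler (KL) divergence has a special place in the framework. Up to scale it is the only $f$-divergence that is also a Bregman divergence (see Jiao et al., 2014). This is why it is the regret of a proper scoring rule, and why mutual information is a difference of entropies. We ask whether a restricted class still has an entropy in this sense, exactly or approximately.

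### 1.2 Novelty and Significance

There are four results:

1. Every class of dimension $n$ has an entropy that is correct within a factor $O(n^2)$ (Theorem 4).
2. Some classes of affine tests require a factor $\Omega(n^2)$ (Theorem 5).
3. A linear class has an exact entropy precisely when its state space comes from a Euclidean Jordan algebra (Theorem 6).
4. For linear classes, the open problem has a positive answer only for partitions (Theorem 7).

The lower bound is the main construction. The evident obstacle to a Bregman representation is that the restricted Fisher information need not be a quadratic form. By John's theorem this costs at most a factor $n$. We show that making the quadratic forms at different points the Hessians of one function can cost a second factor $n$.

### 1.3 Background

The integral representation is due to Gutenbrunner (1990) and Österreicher and Vajda (1993). The closest later work is that of Frenkel (2023). He proved that for density matrices the integral with the KL weight equals the quantum relative entropy, and he discussed its use on general convex state spaces. Hirche and Tomamichel (2024) studied other weights. The sufficiency half of Theorem 6 is Frenkel's formula carried over to Jordan algebras, and we claim no credit for it; see also arXiv:2612.11682. We know of no earlier bounds on approximate representations.

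Barnum and Hilgert (2019) obtained Jordan state spaces from spectrality and symmetry. Harremoës (2017, 2020) asked whether a Bregman divergence obeying data processing forces them. The paper arXiv:2612.11629 derives them from a particular entropy, assumed to attain the information capacity and to be regular to third order. Theorem 6 assumes no symmetry, no spectral decomposition, and nothing about the values of the entropy at extreme points. Deriving this structure is the substance of its proof, and Section 4.2 shows that data processing cannot supply it.

Theorem 4 uses the log-Laplace transform behind the entropic barrier of Bubeck and Eldan (2015). The factor $n$ between standard deviation and width in its proof is familiar from Kannan, Lovász and Simonovits (1995). Testing convex functions with martingales, as in Theorem 5, goes back at least to Pisier (1975).

### 1.4 Outline

Section 2 defines the restricted objects. Sections 3 and 4 treat approximate and exact Bregman representations, and Section 5 treats variational ones. The two long proofs are in Appendix A.

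### 1.5 Notational Conventions

We write $a_+=\max(a,0)$ and $d(a,b)=a\log(a/b)-a+b$, with $d(0,0)=0$. The Bregman divergence of a differentiable convex $\phi$ is $B_\phi(x,y)=\phi(x)-\phi(y)-\phi'(y)[x-y]$. The $k$th derivative in direction $z$ is $\phi^{(k)}(y)[z^k]$.

## 2 Restricted Experiments and their Representations

### 2.1 Classes of Tests

Let $\mathcal X$ be a compact metric space. A *class* is a compact convex set $\mathcal T$ of continuous functions $r:\mathcal X\to[0,1]$, called *tests*, that contains $0$, is closed under $r\mapsto\bar r:=1-r$, and spans a space $\mathcal F$ of finite dimension $n$. The class is *linear* if it contains every $[0,1]$-valued member of $\mathcal F$. Reading tests as randomised classifiers, set
$$\underline{\mathbb L}_{\mathcal T}(\pi,P,Q)=\min_{r\in\mathcal T}\ \pi\,\mathbb E_P\bar r+(1-\pi)\,\mathbb E_Qr,$$
$$\mathbb I^{\mathcal T}_f(P,Q)=\int_0^1\big(\min(\pi,1-\pi)-\underline{\mathbb L}_{\mathcal T}(\pi,P,Q)\big)\gamma_f(\pi)\,d\pi .$$
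In terms of Reid and Williamson's generalised variational divergence, $\underline{\mathbb L}_{\mathcal T}=\frac12-\frac14V_{2\mathcal T-1,\pi}$.

These quantities depend on $P$ only through its *mean vector* $p\in V:=\mathcal F^*$, where the pairing is $r(p)=\mathbb E_Pr$. The mean vectors form the compact convex *state space* $\mathcal K$, with relative interior $\mathcal K^\circ$. It generates a cone $\mathcal C$ with nonempty interior $\mathcal C^\circ$, dual to the cone of nonnegative members of $\mathcal F$. Write $u(z)$ for the pairing of $z$ with the constant $1$, and let
$$h(z)=\max_{r\in\mathcal T}r(z),\qquad\text{so that}\qquad h(z)-h(-z)=u(z).$$

### 2.2 Integral Representations

**Lemma 1.** *For $y\in\mathcal C^\circ$ and $z\in V$ there is a unique compactly supported measure $\mu_{y,z}$ on $\mathbb R$ such that*
$$h(\alpha y+\beta z)=\int(\alpha+\beta s)_+\,d\mu_{y,z}(s)\qquad(\alpha,\beta\in\mathbb R).$$
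*It has mass $u(y)$ and first moment $u(z)$.*

**Proof.** The convex function $t\mapsto h(z-ty)$ is $0$ for large $t$ and $u(z)-tu(y)$ for large $-t$. Its second derivative is the required measure when $\beta>0$. The other cases follow from $h(z)-h(-z)=u(z)$ and continuity. ∎

For $\mu=\mu_{q,p}$, the ordinary binary experiment $(s\,d\mu,d\mu)$ has Bayes risks $\underline{\mathbb L}_{\mathcal T}(\cdot,P,Q)$. So every inequality between the risks and $f$-divergences of a single experiment, including the generalised Pinsker inequalities, carries over to every class.

The KL weight is $\pi^{-2}(1-\pi)^{-1}$. Substituting the odds for $\pi$ on each side of $1/2$ shows that the restricted KL divergence is $D(p,q)$, where
$$D(x,y):=\int_1^\infty\left(\frac{h(x-ty)}t+\frac{h(y-tx)}{t^2}\right)dt\qquad(x,y\in\mathcal C^\circ).$$
For scalars, with $h(a)=a_+$, this integral is $d$. Hence, for arguments in $\mathcal C^\circ$,
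$$D(\alpha y+\beta z,\alpha'y+\beta'z)=\int d(\alpha+\beta s,\alpha'+\beta's)\,d\mu_{y,z}(s).\tag{1}$$
Since $h(z)\ge r(z)_++\bar r(z)_+$ for every test $r$,
$$D(x,y)\ge d(r(x),r(y))+d(\bar r(x),\bar r(y)).\tag{2}$$
The *restricted Fisher information* is
$$g_y(z):=2\int_0^\infty\big(h(z-ty)+h(-z-ty)\big)dt=\int s^2\,d\mu_{y,z}.\tag{3}$$
Lemma 1 gives $g_{y+tz}(z)=\int s^2(1+ts)^{-1}d\mu_{y,z}$. By (1), Taylor's theorem and $d(1+s,1)\le s^2$,
$$D(y+z,y)=\int_0^1(1-t)\,g_{y+tz}(z)\,dt\le g_y(z).\tag{4}$$

### 2.3 Bregman Divergence and Bregman Information

**Definition 2.** The *distortion* $\lambda(\mathcal T)$ is the infimum of those $\lambda\ge1$ for which some differentiable convex $\phi$ on $\mathcal K^\circ$ satisfies $D\le B_\phi\le\lambda D$. We call $-\phi$ an *entropy*.

Distortion can also be expressed through information. Let $m=\pi p+(1-\pi)q$. By Lemma 1, the restricted statistical information for log loss is $\chi=\pi D(p,m)+(1-\pi)D(q,m)$. The Bregman information of $\phi$ is the Jensen gap $\mathbb J_\phi=\pi\phi(p)+(1-\pi)\phi(q)-\phi(m)$.

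**Lemma 3.** *$D\le B_\phi\le\lambda D$ holds on $\mathcal K^\circ$ if and only if $\chi\le\mathbb J_\phi\le\lambda\chi$ for all $p,q\in\mathcal K^\circ$ and $\pi\in(0,1)$.*

**Proof.** One direction follows from $\mathbb J_\phi=\pi B_\phi(p,m)+(1-\pi)B_\phi(q,m)$. For the other, divide by $\pi$ and let $\pi\to0$, noting that $D(q,m)=O(\pi^2)$. ∎

## 3 Bounding Restricted Divergences in Terms of Bregman Divergences

### 3.1 An Entropy for Every Class

Let $\Lambda(w)=\log\int_{\mathcal T}\exp(-r(w))\,dr$, with Lebesgue measure on $\mathcal F$, and fix $y_0\in\mathcal C^\circ$.

**Theorem 4.** *For every class of dimension $n$, the function*
$$\phi(y)=8\mathrm e^2(n+1)\int_0^\infty B_\Lambda(\beta y,\beta y_0)\,\frac{d\beta}{\beta^2}$$
*satisfies $D\le B_\phi\le64\mathrm e^2(n+1)^2D$.*

**Proof.** Put $N=n+1$ and fix $y\in\mathcal C^\circ$ and $z\in V$. Define
$$\psi_\pm(t)=\max\{\pm r(z):r\in\mathcal T,\ r(y)\le t\},\qquad\psi=\max(\psi_+,\psi_-),\qquad J=\int_0^\infty\frac{\psi(t)^2}{t^2}dt .$$
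By Lemma 1, the planar sets $\{(r(y),r(z)):r\in\mathcal T\}$ and $\{(\int\rho\,d\mu_{y,z},\int s\rho\,d\mu_{y,z}):0\le\rho\le1\}$ have the same support function, so they coincide. Thus $\psi_\pm(t)=\int_0^tk_\pm$, where $k_\pm$ is the decreasing rearrangement of $(\pm s)_+$ under $\mu_{y,z}$. We have $k_\pm(t)\le\psi_\pm(t)/t$, and Hardy's inequality gives $\int(\psi_\pm/t)^2\le4\int k_\pm^2$. Hence
$$\tfrac12g_y(z)\le J\le4g_y(z).\tag{5}$$

Let $\nu$ be the probability measure on $\mathcal T$ with density proportional to $\exp(-\beta r(y))$. Let $a$ and $v_\beta$ be the mean and variance of $r(z)$ under $\nu$. We claim that
$$\frac{\psi(N/\beta)^2}{4\mathrm e^2N^2}\le v_\beta\le2\psi(N/\beta)^2.\tag{6}$$

For the lower bound, take a test $r_0$ with $r_0(y)\le N/\beta$. The map $r\mapsto r+(r_0-r)/N$ sends $\mathcal T$ into itself. The image of $\nu$ has density at most $(1-1/N)^{-n}\mathrm e\le\mathrm e^2$ with respect to $\nu$, and under it $r(z)-a$ has mean $(r_0(z)-a)/N$. By Cauchy–Schwarz, $|r_0(z)-a|\le\mathrm eN\sqrt{v_\beta}$. The same holds for the test $0$, so $|r_0(z)|\le2\mathrm eN\sqrt{v_\beta}$.

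For the upper bound, $\psi(t)$ is nondecreasing and $\psi(t)/t$ is nonincreasing, so
$$r(z)^2\le\psi(N/\beta)^2\big(1+(\beta r(y)/N)^2\big).$$
Conditionally on the ray containing $r$, the variable $\beta r(y)$ has a Gamma law of shape $n$ truncated from above. Its second moment is therefore at most $n(n+1)\le N^2$. This proves (6).

The integrand defining $\phi$ vanishes to first order at $y_0$, and its second derivative in direction $z$ is $v_\beta$. By (6) this is $O(\min(1,\beta^{-2}))$, locally uniformly in $y$. So $\phi$ is $C^2$, with $\phi''(y)[z^2]=8\mathrm e^2N\int_0^\infty v_\beta\,d\beta$. Since $\int_0^\infty\psi(N/\beta)^2d\beta=NJ$, (5) and (6) give $g\le\phi''\le64\mathrm e^2N^2g$. Now apply (4). ∎

For the class of all tests on a finite set, $-\phi$ is a multiple of Shannon entropy plus an affine function.

### 3.2 A Matching Lower Bound

By (3), $\sqrt{g_y}$ is a norm. John's theorem therefore places $g_y$ within a factor $n$ of a quadratic form at each $y$. Even so, the order in Theorem 4 cannot be improved.

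**Theorem 5.** *There is a constant $c>0$ such that, for every $n\ge2$, some linear class of dimension at most $n$ has $\lambda(\mathcal T)\ge cn^2$. It can be taken to consist of the affine tests on a centrally symmetric polytope.*

The proof, in Appendix A.1, combines two effects. Suppose we add random signs to $m$ coordinates and charge the squared norm of each step. Doing this one coordinate at a time, instead of all at once, multiplies the charge by $m$ in $\ell_\infty$ and divides it by $m$ in $\ell_1$. In our polytope, cheap moves of the second kind bring facets close to a random walk, which makes moves of the first kind expensive.

## 4 Exact Representations

### 4.1 Jordan State Spaces

A *Euclidean Jordan algebra* is a finite-dimensional real inner product space with a commutative unital product whose multiplication operators $M_x$ are self-adjoint and satisfy $M_xM_{x^2}=M_{x^2}M_x$. Its state space is the set of squares of trace one. Simplices, Euclidean balls and sets of density matrices are examples. We use the standard theory from Faraut and Korányi (1994).

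**Theorem 6.** *For a linear class, $D$ is a Bregman divergence on $\mathcal K^\circ$ if and only if $\mathcal K$ is affinely isomorphic to the state space of a Euclidean Jordan algebra. In that case $D=B_\phi$ with $\phi(p)=\operatorname{tr}(p\log p)$.*

Necessity is proved in Appendix A.2.

**Proof of sufficiency.** Let $e$ be the unit, and let $n_+$ count positive eigenvalues. Self-duality of the cone gives $h(x)=\operatorname{tr}x_+$. So for $t>0$,
$$h(z-ty)=t\int_0^\infty n_+\big(z-t(y+se)\big)\,ds .$$
Let $\theta_j(s)$ be the eigenvalues of $U_az$, where $U$ is the quadratic representation and $a=(y+se)^{-1/2}$. Since $\det U_ax=(\det a)^2\det x$ and $a$ can be deformed to $e$ in $\mathcal C^\circ$, the map $U_a$ preserves $n_+$ on invertible elements. The integrand is thus $\#\{j:\theta_j(s)>t\}$ for almost all $(s,t)$. By (3),
$$g_y(z)=\int_0^\infty\sum_j\theta_j(s)^2ds=\int_0^\infty(-\log\det)''(y+se)[z^2]\,ds .$$
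This is the Hessian of $\operatorname{tr}(y\log y)$, as one sees by applying $d(\theta,1)=\int_0^\infty\big(\log\frac{1+s}{\theta+s}+\frac{\theta-1}{1+s}\big)ds$ to the eigenvalues of $y$. Now apply (4). ∎

### 4.2 Example — Bodies of Constant Width

The divergence $D$ of a linear class never increases under affine self-maps of $\mathcal K$. This property does not explain Theorem 6.

Let $\mathcal K$ be a smooth body of constant width other than a ball. It is strictly convex and not an ellipsoid, so it is not a Jordan state space. Yet the linear part of any affine self-map sends the Euclidean ball $\mathcal K-\mathcal K$ into itself. Hence the Bregman divergence $|p-q|^2$ obeys data processing on $\mathcal K$. (The rank-two statement in Harremoës (2020, Theorem 9) therefore needs a further hypothesis, such as central symmetry.)

## 5 Variational Representations

Reid and Williamson asked whether the restricted integral equals
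$$\mathbb I_{f,\mathcal F}(P,Q)=\sup_{\rho\in\mathcal F}\ \mathbb E_P\rho-\mathbb E_Qf^\star(\rho).$$
We answer this for linear classes, with the restricted risk read as in Section 2.1.

**Theorem 7.** *Let $f$ be closed and convex on $[0,\infty)$, finite on $(0,\infty)$ and $C^2$ near $1$, with $f(1)=0<f''(1)$. A linear class satisfies $\mathbb I_{f,\mathcal F}=\mathbb I_f^{\mathcal T}$ if and only if $\mathcal F$ consists of the functions constant on the cells of a finite partition.*

**Proof.** For a partition, both sides are the $f$-divergence between the cell probabilities.

Conversely, let $Q$ have full support. The function $\rho\mapsto\mathbb E_Qf^\star(\rho)$ is $C^2$ near the constant $f'(1)$. There it has gradient $q$ and positive definite Hessian $\mathbb E_Q\rho^2/f''(1)$. By conjugacy, if $P$ has mean vector $q+tz$, then
$$\mathbb I_{f,\mathcal F}(P,Q)=\frac{f''(1)t^2}2\sup_{\rho\text{ nonconstant}}\frac{\rho(z)^2}{\operatorname{Var}_Q\rho}+o(t^2).$$
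Since $\mathbb I_f^{\mathcal T}$ depends only on mean vectors, $q$ determines $\operatorname{Var}_Q\rho$, and hence $\mathbb E_Q\rho^2$, for each $\rho\in\mathcal F$. Mixing with a fixed measure removes the support assumption. Thus every signed measure annihilating $\mathcal F$ annihilates $\rho^2$, so $\rho^2\in\mathcal F$. A finite-dimensional unital algebra of functions is spanned by the indicators of a partition. ∎

## 6 Conclusions

The relationships in the unrestricted theory differ in how much restriction they tolerate.

| Relationship | Where it holds |
|---|---|
| Generalised Pinsker inequalities | Every class |
| KL is a Bregman divergence within a factor $O(n^2)$ | Every class, and the order is optimal |
| KL is exactly a Bregman divergence | Among linear classes, exactly the Jordan ones |
| The integral equals the variational divergence | Among linear classes, exactly the partitions |

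We have not tried to bring the constants in Theorems 4 and 5 together. Theorem 6 does need linearity, since the tests applied to the output of any finite noisy channel also have an exact entropy.

## Appendix A. Proofs

### A.1 Proof of Theorem 5

Implied constants in this section are absolute. Write $\dot s$ for the linear part of an affine function $s$. We first reduce the problem to choosing affine functions.

**Lemma 8.** *Let $s_\alpha$ be finitely many affine functions on a space $W$, positive on a bounded set $Z$. There are a symmetric polytope whose affine tests form a class of dimension at most $\dim W+2$, an affine map on $W$ sending $Z$ into $\mathcal K^\circ$, and $\eta>0$, with the following property. For $w,w+z\in Z$ and any partition of the indices into groups $\mathcal G_j$,*
$$\eta\max_\alpha d\big(s_\alpha(w+z),s_\alpha(w)\big)\le D(w+z,w)\le2\eta\sum_j\frac{\max_{\mathcal G_j}\dot s_\alpha(z)^2}{\min_{\mathcal G_j}s_\alpha(w)}.$$
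*Here points of $W$ are identified with their images.*

**Proof.** Choose $\eta$ with $\eta s_\alpha\le1/2$ on $Z$. Let $H$ be the span of the functions $f_\alpha=1-2\eta s_\alpha$, and let $\mathcal X=\{\zeta\in H^*:|\zeta(f_\alpha)|\le1\text{ for all }\alpha\}$. For the affine tests on this polytope, $\mathcal K$ is identified with $\mathcal X$. Evaluation sends $Z$ into its interior.

An affine function $a+f$ with $f\in H$ is a test exactly when $f\in\min(a,1-a)\operatorname{conv}\{\pm f_\alpha\}$ and $0\le a\le1$. So the tests are the convex combinations of $0$, $1$, $\eta s_\alpha$ and $1-\eta s_\alpha$. The lower bound now follows from (2). Since $1-\eta s_\alpha\ge\eta s_\alpha$ on $Z$, we have
$$h(\pm z-tw)\le\eta\max_\alpha\big(|\dot s_\alpha(z)|-ts_\alpha(w)\big)_+\qquad(t\ge0).$$
Bound the maximum by a sum over the groups, and use (3) and (4). ∎

**The construction.** Fix
$$S=32,\qquad R=64,\qquad M=RS,\qquad T=4M,$$
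and an integer $b$ with $\exp(b/8)>2(4M+1)^2$. Let $m=2^\ell$ with $\ell\ge1$. For $0\le k\le\ell$, let $\mathcal A_k$ partition the positions $1,\dots,bm$ into $m2^{-k}$ equal consecutive blocks, the *blocks of level $k$*. Write $\langle x,x'\rangle_A$ for the average over $A$ of the coordinatewise product.

A *message* is a vector in $\{-2M,\dots,2M\}^m$. Assign to each message $c$ a word $v^c\in\{\pm1\}^{bm}$ so that
$$\operatorname{avg}_{A\in\mathcal A_k}|\langle v^c,v^{c'}\rangle_A|\le\tfrac12\qquad(c\ne c',\ 0\le k\le\ell).\tag{7}$$
It suffices to arrange this for $k=0$. For random words, Hoeffding's inequality and a union bound over pairs and block signs bound the failure probability by $(4M+1)^{2m}2^m\exp(-bm/8)<1$.

The space $W$ has coordinates $x\in\mathbb R^{bm}$, $y\in\mathbb R^m$, and one $\omega_A$ for each block of level at least $1$. So $\dim W<(b+2)m$.

A *label* $a$ consists of messages $c_1,\dots,c_\ell$ and a sign $\xi_A$ for each block of level at least $1$. Let $a_k\in\{\pm1\}^{bm}$ equal $\xi_Av^{c_k}$ on each $A\in\mathcal A_k$. For $A\in\mathcal A_k$ and $1\le i\le m$, define
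$$\sigma^a_A=R^k-\Big\langle a_k,\ x-\sum_{l>k}R^la_l\Big\rangle_A+\xi_A\omega_A,$$
$$s_{a,i}=1+\sum_{k=1}^\ell S^k\operatorname{avg}_{A\in\mathcal A_k}\sigma_A^a+\frac1{64}\Big(\sum_{k=1}^\ell M^{k-1}c_{k,i}-y_i\Big).\tag{8}$$
These are the functions $s_\alpha$.

For $A\in\mathcal A_k$, define a step $z_A\in W$ depending on $c_k,\dots,c_\ell$. Its $x$-part is $R^kv^{c_k}1_A$. For $A'\in\mathcal A_l$ with $l>k$, its coordinate $\omega_{A'}$ is $\langle v^{c_l},R^kv^{c_k}1_A\rangle_{A'}$. All its other coordinates vanish. The $\omega$-coordinates cancel the effect of the step on the higher levels of (8), provided the messages agree.

For $0\le k\le\ell$, a point *of stage $k$*, with messages $c_{k+1},\dots,c_\ell$, is a point
$$\sum_{A\in\mathcal U}\xi_Az_A+y\qquad\text{with}\qquad\Big\|y-\sum_{l>k}M^{l-1}c_l\Big\|_\infty\le2M^k .$$
Here $\mathcal U$ consists of all blocks of level above $k+1$ and any set of blocks of level $k+1$. Let $Z$ be the set of all points of all stages.

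**Lemma 9.** *Fix a point of stage $k$ and a label $a'=(c',\xi')$. Let $j$ be the largest $l>k$ with $c'_l\ne c_l$, or $j=k$ if there is none. Then $s_{a',i}\ge M^j/8$ at this point. Also, for $A\in\mathcal A_{k+1}$,*
$$|\dot s_{a',i}(z_A)|\le4S^{j+1}(2R)^{k+1}/m .$$

**Proof.** The first sum in (8) is the average over positions of $\tau=\sum_lS^l\sigma^{a'}_{A_l}$, where $A_\ell\supset\dots\supset A_1$ are the blocks containing the position. Descend this chain. Stop at the first level $l$ where $A_l\notin\mathcal U$, or the messages differ, or the signs differ. Above that level, $\sigma^{a'}=0$ by the choice of $\omega$. At that level there are three cases:

- If $A_l\notin\mathcal U$, then $\sigma^{a'}_{A_l}=R^l$.
- If $A_l\in\mathcal U$ and only the sign differs, then $\sigma^{a'}_{A_l}=2R^l$.
- If $A_l\in\mathcal U$ and the messages differ, then $l=j$ and $\sigma^{a'}_{A_l}\ge R^l\big(1-|\langle v^{c_l},v^{c'_l}\rangle_{A_l}|-\tfrac2{R-1}\big)$.

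At each lower level, the terms of level above $l$ cancel inside the inner product, so $\sigma^{a'}\ge-3\sum_{l'\le l}R^{l'}\ge-4R^l$. The lower levels thus contribute at least $-4M^l/(S-1)$ to $\tau$.

Since $\frac4{S-1}+\frac2{R-1}<\frac14$, we get $\tau\ge\frac34M^l$ in the first two cases, and $\tau\ge M^j(\frac34-|\langle v^{c_j},v^{c'_j}\rangle_{A_j}|)$ in the third. If $j\ge1$, every chain stops at a level $l\ge j$, and (7) shows that the average of $\tau$ is at least $M^j/4$. If $j=0$, then $\tau\ge0$.

The last bracket in (8) has absolute value at most $4\sum_{l=1}^jM^l+2M^j\le8M^j$. Together these give $s_{a',i}\ge M^j/8$.

For the second claim, the level-$l$ term of $\dot s_{a',i}(z_A)$ vanishes if $l>\max(j,k+1)$. Otherwise its absolute value is at most $2S^lR^{k+1}2^{k+1}/m$, because $A$ holds a fraction $2^{k+1}/m$ of the positions. Sum over $l\le j+1$. ∎

All the functions are positive on $Z$, so Lemma 8 applies. Suppose $D\le B_\phi\le\lambda D$ for the resulting class. For a fair sign $\xi$ and $w,w\pm z\in Z$,
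$$\mathbb E\phi(w+\xi z)-\phi(w)=\mathbb EB_\phi(w+\xi z,w).\tag{9}$$
Let $w$ have stage $k-1$ and let $A\in\mathcal A_k\setminus\mathcal U$. Group the indices by $j$. Since $S^2/M=\frac12$ and $2R^2=4M$, Lemmas 8 and 9 give
$$D(w\pm z_A,w)\le O(\eta)\frac{(2R)^{2k}}{m^2}\sum_{j\ge k-1}2^{-j}=O\big(\eta(4M)^k/m^2\big).$$
Add the $m2^{-k}$ steps of level $k$ one at a time, with independent fair signs. By (9), the mean of $\phi$ increases by an amount between
$$0\qquad\text{and}\qquad O\big(\lambda\eta(2M)^k/m\big).\tag{10}$$

**The random walk.** For $0\le k\le\ell$, divide the time interval $[0,T^\ell]$ into *periods of level $k$*, written $J=[J^-,J^+]$, each of length $T^k$. Start at $Y_0=0\in\mathbb Z^m$. At time $t$, call coordinate $i$ *active* if $|Y_{t,i}-Y_{J^-,i}|<M^k$ for each $k\ge1$, where $J$ is the period of level $k$ containing $[t,t+1]$. Active coordinates move by independent fair signs, and the others stay put.

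Then $Y$ is a martingale, and $\|Y_t-Y_{J^-}\|_\infty\le M^k$ throughout each period of level $k$. By Chebyshev's inequality, a coordinate is inactive with probability at most $\sum_{k\ge1}(T/M^2)^k\le\frac12$.

For $J$ of level $k$, let $\hat Y_J$ be a nearest point of $M^k\mathbb Z^m$ to $Y_{J^-}$, with ties broken by a fixed rule. To a period $J'\subset J$ of level $k-1$, attach
$$c_k=(\hat Y_{J'}-\hat Y_J)/M^{k-1}.$$
This is an integer vector with entries bounded by $2M$, so it is a message. A period $J$ of level $k$ and the periods containing it thus determine $c_{k+1},\dots,c_\ell$, and $\sum_{l>k}M^{l-1}c_l=\hat Y_J$.

Take fair signs $\xi_A$, independent of each other and of $Y$. Using these messages, let $X_J$ be the sum of $\xi_Az_A$ over all blocks of level above $k$. For $t\in J$, the point $X_J+Y_t$ has stage $k$. Define
$$\Gamma_k=\sum_{J\text{ of level }k}\mathbb E\big[\phi(X_J+Y_{J^+})-\phi(X_J+Y_{J^-})\big].$$

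*The bottom level.* For $J=[t,t+1]$, the point $X_J$ depends only on $\xi$ and $Y_0,\dots,Y_t$. For the label $a$ defining it, $s_{a,i}(X_J+y)=1+(Y_{t,i}-y_i)/64$. Move the active coordinates one at a time. The move of coordinate $i$ changes $s_{a,i}$ from $1$ to $1\pm\frac1{64}$. By (9) and Lemma 8,
$$\Gamma_0=\Omega(\eta mT^\ell).$$

*The top level.* Here $X_J=0$ and every $s_{a,i}$ is at least $M^\ell/8$. A whole step of $Y$ changes each $s_{a,i}$ by at most $\frac1{64}$. As $Y$ is a martingale, $\Gamma_\ell$ is the sum of the expected Bregman divergences of its steps. Lemma 8 with a single group gives
$$\Gamma_\ell=O(\lambda\eta T^\ell/M^\ell)=O(\lambda\eta T^\ell/m).$$

*Consecutive levels.* Split each term of $\Gamma_k$ over the periods $J'\subset J$ of level $k-1$. This gives
$$\Gamma_{k-1}-\Gamma_k=\sum_{J'}(\Delta^+_{J'}-\Delta^-_{J'}),\qquad\Delta^\pm_{J'}=\mathbb E\big[\phi(X_{J'}+Y_{J'^\pm})-\phi(X_J+Y_{J'^\pm})\big].$$
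Condition on $Y$ and on the signs of level above $k$. Then $X_{J'}-X_J$ is the signed sum of the steps of level $k$, and all intermediate points have stage $k-1$. So (10) applies to each $\Delta^\pm_{J'}$. There are $T^{\ell-k+1}$ periods $J'$, and $T=4M$, so
$$\Gamma_{k-1}-\Gamma_k\le O(\lambda\eta T^\ell2^{-k}/m).$$

Summing over $k$ gives $\Gamma_0=O(\lambda\eta T^\ell/m)$. Comparison with the bottom level gives $\lambda=\Omega(m^2)$.

For large $n$, choose the largest $\ell$ with $(b+2)2^\ell+2\le n$. The remaining values of $n$ are covered by $\lambda\ge1$ after reducing $c$. ∎

### A.2 Proof of Necessity in Theorem 6

Assume that the class is linear and that $D=B_\phi$ on $\mathcal K^\circ$.

**Lemma 10.** *There is a real-analytic $\Phi$ on $\mathcal C^\circ$ with $D=B_\Phi$. For $k\ge2$,*
$$\Phi^{(k)}(y)[z^k]=(-1)^k(k-2)!\int s^k\,d\mu_{y,z}.$$

**Proof.** By (1), $D(\alpha p,\beta q)=\alpha D(p,q)+d(\alpha,\beta)$ for $p,q\in\mathcal K^\circ$. Hence $D(\cdot,y)-D(\cdot,y_0)$ is affine on $\mathcal C^\circ$, and $\Phi=D(\cdot,y_0)$ is differentiable. As $D(\cdot,y)$ attains its minimum $0$ at $y$, we get $D=B_\Phi$. By (1) again,
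$$\Phi(y+tz)=\Phi(y)+t\Phi'(y)[z]+\int d(1+ts,1)\,d\mu_{y,z},$$
which gives the directional derivatives.

For analyticity we use Bernstein's classical argument. On a small cube, the last formula extends $\Phi$ holomorphically in each variable separately, to a fixed disc containing the side and with a uniform bound. The tensor Chebyshev coefficients of $\Phi$ are therefore $O(\varrho^{-\max_i\alpha_i})=O(\varrho^{-|\alpha|/n})$ for some $\varrho>1$. So the Chebyshev series converges in a complex neighbourhood of the cube. ∎

Let $L=\Phi':\mathcal C^\circ\to\mathcal F$ and $G_y=L'(y):V\to\mathcal F$. The map $G_y$ is symmetric and positive definite.

Call $x$ a *component* of $y\in\mathcal C^\circ$, *with test* $r$, if $x$ and $y-x$ lie in $\mathcal C$, $r(x)=u(x)$ and $r(y-x)=0$.

**Lemma 11.** *A vector $x$ is a component of $y$ if and only if*
$$\Phi''(y)[x^2]+2\Phi'''(y)[x^3]+\tfrac12\Phi^{(4)}(y)[x^4]=0.\tag{11}$$
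*If it is, with test $r$, then*
$$L(y+tx)=L(y)+\log(1+t)\,r\qquad(t>-1).\tag{12}$$
*In particular $r=G_yx$ and $G_yy=1$. Moreover, every test $r'$ with $r'(x)=0$ satisfies $r'\le\bar r$.*

**Proof.** The left side of (11) is $\int s^2(1-s)^2d\mu_{y,x}$. For a component, $h(\alpha x+\beta(y-x))=\alpha_+u(x)+\beta_+u(y-x)$, so $\mu_{y,x}$ is carried by $\{0,1\}$.

Conversely, if $\mu_{y,x}$ is carried by $\{0,1\}$, then $h(-x)=h(x-y)=0$. As the class is linear, $x$ and $y-x$ lie in $\mathcal C$. Also $h(2x-y)=u(x)$, and a test attaining this maximum has the required properties.

By (1), inequality (2) is an equality at the pair $(y+tx,y)$. So the gradients of its two sides in the first argument agree there, which is (12).

For the last claim, put $y_\varepsilon=x+\varepsilon(y-x)$ and fix $w\in\mathcal C^\circ$. By (12), $L(y_\varepsilon)=L(y)+(\log\varepsilon)\bar r$. By (1), $\Phi(y_\varepsilon)$ stays bounded as $\varepsilon\to0$. Hence $D(w,y_\varepsilon)=\bar r(w)\log(1/\varepsilon)+O(1)$. But (2) gives $D(w,y_\varepsilon)\ge r'(w)\log(1/\varepsilon)+O(1)$. ∎

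Fix a basis of $\mathcal F$ containing $1$, and the dual basis of $V$. For an analytic map $F$, let $j(F,w)$ list the coordinates of $w$ and of all partial derivatives of $F$ at $w$.

Call $y$ *generic* if every polynomial with rational coefficients that vanishes at $j(L,y)$ vanishes at $j(L,w)$ for all $w\in\mathcal C^\circ$. There are countably many polynomials and $L$ is analytic, so almost every point of $\mathcal C^\circ$ is generic. The same holds within any affine subspace through a generic point.

The next lemma is the central step. It rests on the transcendence of the logarithm in (12).

**Lemma 12.** *Let $x$ and $z$ be components of a generic $y$. Let $r$ be the test of $x$, and suppose that $z$ spans an extreme ray of $\mathcal C$. Then $r(z)\in\{0,u(z)\}$.*

**Proof.** *Step 1: $x$ extends to an analytic family of components.* Let $\Bbbk\subset\mathbb R$ be the field generated by $j(L,y)$. By genericity, replacing $y$ by a variable $w$ defines a ring homomorphism from $\Bbbk$ to the analytic germs at $y$. It sends each number to a germ with that value at $y$.

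Such a homomorphism extends to $\Bbbk(\theta)$ for any real $\theta$. If $\theta$ is transcendental over $\Bbbk$, use the constant germ. If it is algebraic, it is a simple root of its minimal polynomial, and the implicit function theorem supplies the germ.

Adjoining the coordinates of $x$ gives an analytic $X(w)$ with $X(y)=x$. It satisfies (11), so $X(w)$ is a component of $w$ near $y$. Let $N(w)=G_wX(w)$ be its test.

*Step 2: a derivation.* For small $s$, the map $\Theta_s(w)=w+sX(w)$ is invertible near $y$, and (12) gives $L\circ\Theta_s=L+\log(1+s)N$. Let $\Pi$ be a rational polynomial vanishing at $j(L,y)$, and put
$$\Psi(s,c)=\Pi\Big(j\big((L+cN)\circ\Theta_s^{-1},\ y+sx\big)\Big).$$
By the chain rule, $\Psi$ is a polynomial in $c$ whose coefficients are rational functions of $s$, regular at $0$. Genericity gives $\Psi(s,\log(1+s))=0$. Since $\log(1+s)$ is transcendental over $\mathbb R(s)$, $\Psi$ vanishes identically. Thus $\Pi(j(L+cN,y))=0$ for all $c$.

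It follows that, for arbitrary rational polynomials $\Pi$, the rule
$$\partial\big(\Pi(j(L,y))\big)=\frac{d}{dc}\Big|_{c=0}\Pi(j(L+cN,y))$$
is well defined. It gives a derivation $\partial:\Bbbk\to\mathbb R$ that kills the coordinates of $y$ and sends each derivative of $L$ at $y$ to the corresponding derivative of $N$. Derivations extend to field extensions in characteristic zero (Lang, 2002, VIII.5). Extend $\partial$ to the coordinates of $z$.

*Step 3: continuation along the direction $z$.* Let $v=G_yz$ be the test of $z$. Put $z'=\partial z$ and $v'=\partial v$, coordinate by coordinate. By (12),
$$L^{(k)}(y)[z^k]=(-1)^{k-1}(k-1)!\,v\qquad(k\ge1).$$
Applying $\partial$ gives
$$N^{(k)}(y)[z^k]+kL^{(k)}(y)[z^{k-1},z']=(-1)^{k-1}(k-1)!\,v'.$$
Multiply by $t^k/k!$ and sum. For small $t$, this shows that $N(y+tz)$ equals
$$r_t:=r+\log(1+t)\,v'-t\,G_{y+tz}z'.$$
Now $r_t$ and $x_t:=G_{y+tz}^{-1}r_t$ are analytic for all $t>-1$. By (11) and the identity theorem, $x_t$ is a component of $y+tz$, with test $r_t$, for all $t>-1$. Its mass is
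$$u(x_t)=r_t(y+tz)=r(y+tz)+\log(1+t)\,v'(y+tz)-t\,u(z').$$
This lies between $0$ and $u(y+tz)$. Letting $t\to\infty$ gives $v'(z)=0$, and then letting $t\to-1$ gives $v'(y)=0$. Applying $\partial$ to $v(y)=u(z)$ gives $u(z')=0$. Hence $u(x_t)=r(y)+t\,r(z)$.

*Step 4: the limit.* Along some sequence $t\to\infty$, the pair $(x_t/t,r_t)$ converges to a pair $(x_\infty,r_\infty)$. Then $x_\infty$ and $z-x_\infty$ lie in $\mathcal C$, and
$$r_\infty(x_\infty)=u(x_\infty)=r(z),\qquad r_\infty(z-x_\infty)=0 .$$
Extremality gives $x_\infty=\theta z$ with $\theta\in[0,1]$. The two displayed conditions exclude $0<\theta<1$. ∎

A *frame* is a list $a_1,\dots,a_m\in\mathcal K$ together with tests $r_1,\dots,r_m$ such that $\sum r_i=1$ and $r_i(a_j)=\delta_{ij}$. Define the continuous function
$$\kappa(y)=\min\{r(y):r\in\mathcal T,\ \max r=1\}.$$
If $r$ is a minimiser and $a\in\mathcal K$ has $r(a)=1$, then $\kappa(y)a$ is a component of $y$ with test $r$. Indeed, every nonnegative $f\in\mathcal F$ satisfies $f(y)\ge\kappa(y)\max f\ge\kappa(y)f(a)$. A similar extremal argument appears in Harremoës (2017, Theorem 1).

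**Lemma 13.** *Every generic $y$ is a positive combination of a frame of extreme points of $\mathcal K$. All frames arising in this way have the same size and the same sum.*

**Proof.** Suppose that $y=\sum_{i\le k}\alpha_ia_i+w$, where $\alpha_i>0$, the $a_i$ are extreme and $w\in\mathcal C$. Suppose also that there are tests with $r_i(a_j)=\delta_{ij}$, $r_i(w)=0$ and $r_0:=1-\sum r_i\ge0$. This holds for $k=0$. If $w=0$, then $r_0(y)=0$, so $r_0=0$ and we have a frame.

Otherwise choose $t>u(w)$ such that $y_t=y+t\sum a_i$ is generic. Since $\max r_0=1$, we have $\alpha:=\kappa(y_t)\le u(w)$. Take a minimiser $r$ for $y_t$ and an extreme point $a$ with $r(a)=1$. By Lemma 12, each $r(a_i)$ is $0$ or $1$. Since $t\,r(a_i)\le\alpha<t$, it is $0$. Lemma 11 now gives $r\le r_0$, so $r_i(a)=0$. Also $r(w)=\alpha$.

The vector $\alpha a$ is a component of $w+\sum\nu_ia_i$ whenever all $\nu_i\ge\alpha_i+t$. By (11) and analyticity, this persists for all $\nu_i>0$. Letting $\nu_i\to0$ gives $w-\alpha a\in\mathcal C$. So the decomposition extends by the term $\alpha a$. The process ends because the $a_i$ are linearly independent.

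Let $e=\sum_{i\le m}a_i\in\mathcal C^\circ$ be the sum of one such frame. At a generic point $\sum\alpha_ia_i$, Lemma 12 shows that a minimiser for $\kappa$ equals $1$ at some $a_i$. So $\kappa\ge\min\alpha_i$ there. By continuity, $\kappa(e)\ge1$.

For another such frame $(a'_j,r'_j)_{j\le m'}$, we get $m=u(e)=\sum_jr'_j(e)\ge m'$. By symmetry $m=m'$, so each $r'_j(e)=1=\kappa(e)$. Hence $a'_j$ is a component of $e$ with test $r'_j$, and $G_e\sum a'_j=\sum r'_j=1=G_ee$. Thus $\sum a'_j=e$. ∎

**Completion of the proof.** Frames of size $m$ with sum $e$ form a compact set, if we no longer require their points to be extreme. By density of generic points, every element of $\mathcal C$ is a nonnegative combination of such a frame. Subtracting multiples of $e$, every $x\in V$ can be written as $\sum\theta_ia_i$ for such a frame, with real $\theta_i$.

Applying (12) to one $a_i$ at a time gives, for small $t$,
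$$L(e+tx)=L(e)+\sum_i\log(1+t\theta_i)\,r_i,\qquad r_i=G_ea_i.\tag{13}$$
Define
$$\langle x,x'\rangle=\Phi''(e)[x,x'],\qquad x\circ x'=-G_e^{-1}L''(e)[x,x'].$$
The product is commutative, and each $M_x$ is self-adjoint because $\Phi'''(e)$ is symmetric. By (13), $x\circ x=\sum\theta_i^2a_i$. Polarising gives $a_i\circ a_j=\delta_{ij}a_i$. So $e$ is a unit and $\mathcal C$ is the set of squares.

By (13) again,
$$x^2\circ x^2=\sum\theta_i^4a_i=-\tfrac16G_e^{-1}L^{(4)}(e)[x^4].$$
The right side is the gradient of $-\frac1{30}\Phi^{(5)}(e)[x^5]$. So the derivative $4M_{x^2}M_x$ of the left side is self-adjoint, which means that $M_x$ and $M_{x^2}$ commute. Hence $V$ is a Euclidean Jordan algebra.

Finally, an extreme point of $\mathcal K$ equals a member of its own frame, so it is idempotent. A primitive idempotent $c$ spans an extreme ray, so $c/u(c)$ is idempotent and $u(c)=1$. By the spectral theorem, $u$ is the trace. Thus $\mathcal K$ is the state space of the algebra. ∎
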